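# Strong Convergence of an Inertial Viscosity Algorithm with Unbounded Delays for Split Variational Inclusion and Multi-Valued Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the inertial viscosity algorithm of Phairatchatniyom et al. (Mathematics 2019), every operator uses current information, and the inertial term must vanish faster than the viscosity weight. We remove both restrictions. We assume that a common solution exists and that the multi-valued mappings are quasi-nonexpansive, demiclosed and single-valued at the solutions. If the current iterate has weight at least $\beta$, the inertial parameters may vary freely in any compact subinterval of $[0,\beta/(1-\beta))$. The operators may be evaluated at outdated iterates. If the indices of these iterates tend to infinity and differ from each other by a bounded amount, explicit viscosity weights give strong convergence however fast the delays grow. If the mappings are first averaged with the identity, the indices need only tend to infinity. Without this averaging, and with weight exactly $\beta$, we find the exact threshold. For regular unbounded envelopes $D_n$ of the delays and $\ell_n$ of the index differences, suitable viscosity weights exist if and only if $\sum\beta^{\ell_n}/D_n=\infty$, and the bound $\beta/(1-\beta)$ cannot be increased.

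**Keywords:** split variational inclusion problem; multi-valued quasi-nonexpansive mapping; inertial algorithm; unbounded delays; Hilbert space

**MSC:** 47H05; 47H09; 47J25; 65Y05

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_1,B_2$ maximal monotone operators on $H_1,H_2$. The *split variational inclusion problem* **(SVIP)**, a special case of a problem of Moudafi [1], reads:

$$\text{Find } x^*\in H_1 \text{ with } 0\in B_1(x^*) \text{ and } 0\in B_2(Ax^*).$$

We write $\Omega$ for its solution set and $J_\lambda^{B}=(I+\lambda B)^{-1}$, $\lambda>0$, for the resolvent of $B$. Byrne et al. [2] solved **(SVIP)** by the iteration

$$x_{n+1}=J_\lambda^{B_1}\big(x_n+\gamma A^*(J_\lambda^{B_2}-I)Ax_n\big).$$

Kazmi and Rizvi [3] added a viscosity term and a nonexpansive fixed point constraint. Shehu and Agbebaku [4] allowed a multi-valued quasi-nonexpansive mapping $S$ and used a self-adaptive step size of the type found in [5].

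Phairatchatniyom et al. [6] combined this method with the inertial step of Alvarez and Attouch [7]:

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=J_\lambda^{B_1}\big(y_n+\gamma_nA^*(J_\lambda^{B_2}-I)Ay_n\big),\\ z_n=\xi v_n+(1-\xi)u_n,\quad v_n\in Sx_n,\\ x_{n+1}=\alpha_nf_n(x_n)+\beta_nx_n+\delta_nz_n.\end{cases}\tag{1}$$

Here the $f_n$ are contractions converging to $f$, and $\alpha_n+\beta_n+\delta_n=1$. Their main theorem asserts strong convergence to $p=P_{F(S)\cap\Omega}f(p)$ under the conditions

- (C1) $\alpha_n\to0$;
- (C2) $\sum\alpha_n=\infty$;
- (C3) $\inf\beta_n>0$ and $\inf\delta_n>0$;
- (C4) $\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

This theorem has two limitations. The first is the on-line rule (C4), which makes the inertial term a negligible error. Later work on related algorithms has enlarged the class of mappings [8], and has dispensed with the rule for proximal point and split feasibility methods [9,10].

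The second limitation, shared by [8–10], is that each step must wait for a new evaluation of every operator. Asynchronous methods use outdated evaluations instead. Arbitrary delays are classical for maximum-norm contractions [11]. In Hilbert spaces, bounded delays are allowed in [12–14], and [12] includes a strongly convergent method. Hannah and Yin [15] allow unbounded delays and obtain weak convergence with step sizes adapted to the delays; for deterministic unbounded delays, their conclusion concerns subsequences of bounded delay. The closest mechanism to ours is that of Mishchenko, Iutzeler and Malick [16]. They average outdated outputs and obtain delay-independent step sizes for convex minimization in finite dimensions.

In this paper we remove both limitations from (1), and allow finitely many mappings $S_i$, each with its own delay. Theorem 1 proves strong convergence under four conditions that follow from (C1)–(C4) when there is no delay. Corollary 1 gives explicit parameters that need no bound on the delays. Theorem 2 determines, for regular delay envelopes, exactly how much asynchrony and inertia the algorithm tolerates. To our knowledge, neither strong convergence under unrestricted delays nor such a threshold was known for this problem. We assume $S_ip=\{p\}$ at the solutions, a condition that [6] uses tacitly and cannot do without (Remark 1).

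Several devices in the proofs have precedents. Weighted sums of past increments appear in the Lyapunov functions of [14,15]. The counter in Corollary 1 is a version of the epochs of [16]. Inertial and averaging steps are treated together in [17]. Step 3 in the proof of Theorem 1 adapts the subsequence arguments of [18,19].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and use the following facts from [20].

- If $C$ is nonempty, closed and convex, then $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$.
- If $B$ is maximal monotone, then $J_\lambda^B$ and $I-J_\lambda^B$ are firmly nonexpansive. The set $B^{-1}(0)$ is closed and convex, and it is the fixed point set of $J_\lambda^B$.
- If $x_j\rightharpoonup x$ and $(I-J_\lambda^B)x_j\to0$, then $0\in B(x)$.

Let $CB(H_1)$ be the family of nonempty closed bounded subsets of $H_1$, with the Hausdorff metric $\widehat H$. Put $F(S)=\{x:x\in Sx\}$.

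**Definition 1.** A mapping $S:H_1\to CB(H_1)$ is

1. *quasi-nonexpansive* if $F(S)\neq\emptyset$ and $\widehat H(Sx,Sq)\le\|x-q\|$ for all $x\in H_1$, $q\in F(S)$;
2. *demiclosed at the origin* if $x_j\rightharpoonup x$ and $d(x_j,Sx_j)\to0$ imply $x\in Sx$.

Our assumptions on the problem are as follows.

**(A1)** $A:H_1\to H_2$ is bounded and linear, $B_1,B_2$ are maximal monotone, and $\lambda>0$.

**(A2)** $S_1,\dots,S_N:H_1\to CB(H_1)$ are demiclosed at the origin, $\Gamma:=\Omega\cap\bigcap_iF(S_i)$ is nonempty, and for some $\rho\ge0$,

$$\|v-q\|^2\le\|x-q\|^2-\rho\|v-x\|^2\qquad(x\in H_1,\ v\in S_ix,\ q\in\Gamma,\ 1\le i\le N).\tag{2}$$

**(A3)** The $f_n:H_1\to H_1$ are contractions with a common constant $\mu<1$, and they converge pointwise to $f$.

If each $S_i$ is quasi-nonexpansive and $S_iq=\{q\}$ on $\Gamma$, then (2) holds with $\rho=0$, because $\|v-q\|=d(v,S_iq)\le\widehat H(S_ix,S_iq)$.

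The set $\Gamma$ is the intersection of $\Omega$ with all the closed convex sets $\{q:\|v-q\|\le\|x-q\|\}$, where $v\in S_ix$. One inclusion is (2), and the other follows by taking $x=q$. Thus $\Gamma$ is closed and convex, and the contraction $P_\Gamma f$ has a unique fixed point, denoted by $p$.

**Lemma 1** ([20]). *For vectors $w_i$ and weights $c_i\ge0$ with sum $1$,*

$$\Big\|\sum_ic_iw_i\Big\|^2=\sum_ic_i\|w_i\|^2-\sum_{i<j}c_ic_j\|w_i-w_j\|^2.$$

*Also, $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ for all $x,y$.*

For $y\in H_1$, put

$$r(y)^2=\|(I-J_\lambda^{B_1})y\|^2+\|(I-J_\lambda^{B_2})Ay\|^2,\qquad \gamma(y)=\frac{\|(I-J_\lambda^{B_2})Ay\|^2}{\|A^*(I-J_\lambda^{B_2})Ay\|^2},$$

with $\gamma(y)=0$ if the numerator vanishes. If $y_j\rightharpoonup y$ and $r(y_j)\to0$, then $y\in\Omega$. The next estimate is standard; compare [4–6].

**Lemma 2.** *Let $0<\tau_*\le\tau\le\tau^*<2$, $q\in\Omega$ and $u=J_\lambda^{B_1}\big(y+\tau\gamma(y)A^*(J_\lambda^{B_2}-I)Ay\big)$. There is $\kappa>0$, depending only on $\tau_*,\tau^*$ and $\|A\|$, such that*

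$$\|u-q\|^2\le\|y-q\|^2-\kappa\big(\|u-y\|^2+r(y)^2\big).$$

**Proof.** Let $h=(I-J_\lambda^{B_2})Ay$. Firm nonexpansiveness gives $\langle A^*h,y-q\rangle\ge\|h\|^2$, so $\gamma(y)$ is well defined. Put $s=\gamma(y)\|A^*h\|$ and $w=y-\tau\gamma(y)A^*h$. Then

$$\|u-q\|^2\le\|w-q\|^2-\|u-w\|^2\le\|y-q\|^2-\tau(2-\tau)s^2-\|u-w\|^2.$$

We have $\|h\|\le\|A\|s$ and $\|w-y\|\le2s$. Hence both $\|u-y\|$ and $\|(I-J_\lambda^{B_1})y\|$ are at most $\|u-w\|+2s$. The claim follows. □

**Definition 2.** A *schedule* is a choice of indices $b(n),a_1(n),\dots,a_N(n)\in\{1,\dots,n\}$ for each $n\ge1$. Put

$$\mathcal I_n=\{n,b(n),a_1(n),\dots,a_N(n)\}.$$

The *delay* at step $n$ is $n-\min\mathcal I_n$. The *mismatch* is $m_n=\max_i|a_i(n)-b(n)|$.

We need a substitute for Xu's lemma [21] that accommodates a schedule. Fix positive weights $\xi_0,\dots,\xi_N$ with sum $1$. Fix $\alpha_n,\beta_n,\delta_n\in(0,1)$ with sum $1$ and $\beta_n\ge\beta>0$. Let $0\le\vartheta_n\le\theta^*<\beta/(1-\beta)$. Define $\pi_0=\pi_1=1$, $L_1=0$ and

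$$\pi_{n+1}=\beta_n\pi_n+\delta_n\Big(\xi_0\big(\pi_{b(n)}+\vartheta_n(\pi_{b(n)}-\pi_{b(n)-1})\big)+\sum_{i=1}^N\xi_i\pi_{a_i(n)}\Big),\tag{3}$$

$$L_{n+1}=\alpha_n+\min_{k\in\mathcal I_n}L_k.\tag{4}$$

For $t\in T:=[1,1+\theta^*]$, put $\pi_n(t)=\pi_{n-1}+t(\pi_n-\pi_{n-1})$ and $\beta_n(t)=1-t(1-\beta_n)$. Then

$$t\alpha_n+\beta_n(t)+t\delta_n=1,\qquad \beta_n(t)\ge\eta:=\beta-\theta^*(1-\beta)>0.\tag{5}$$

For a sequence of functions $V_n:T\to\mathbb R$, write

$$[V]_n=\xi_0V_{b(n)}(1+\vartheta_n)+\sum_{i=1}^N\xi_iV_{a_i(n)}(1).$$

**Lemma 3.**

1. *We have $0<\pi_n(t)\le e^{-L_n}$ for all $n\ge1$ and $t\in T$.*
2. *Suppose that $\pi_n\to0$, that each $V_n$ is bounded on $T$, and that for some $M\in\mathbb R$,*
$$V_{n+1}(t)\le\beta_n(t)V_n(1)+t\delta_n[V]_n+t\alpha_nM\qquad(n\ge n_0,\ t\in T).$$
*Then $\limsup_nV_n(1)\le M$.*

**Proof.** We have $\pi_1(t)=1$, and (3) gives

$$\pi_{n+1}(t)=\beta_n(t)\pi_n(1)+t\delta_n[\pi]_n.\tag{6}$$

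The coefficients on the right are positive, with sum $1-t\alpha_n\le e^{-\alpha_n}$. Part 1 follows by induction.

For part 2, choose $K\ge0$ such that $V_n(t)\le M+K\pi_n(t)$ for $n\le n_0$ and $t\in T$. This is possible because each $\pi_n(\cdot)$ has a positive minimum on $T$. By (5) and (6), the inequality extends inductively to all $n$. Now take $t=1$ and let $n\to\infty$. □

## 3. The Main Results

We first prove the convergence theorem, and then examine the sharpness of its conditions.

**Theorem 1.** *Assume* (A1)–(A3). *Take a schedule, positive weights $\xi_0,\dots,\xi_N$ with sum $1$, numbers $\theta_n\ge0$ and $\tau_n\in[\tau_*,\tau^*]\subset(0,2)$, and $\alpha_n,\beta_n,\delta_n\in(0,1)$ with sum $1$. For $x_0,x_1\in H_1$ and $n\ge1$, let*

$$\begin{cases}y_n=x_{b(n)}+\theta_n(x_{b(n)}-x_{b(n)-1}),\\ u_n=J_\lambda^{B_1}\big(y_n+\tau_n\gamma(y_n)A^*(J_\lambda^{B_2}-I)Ay_n\big),\\ z_n=\xi_0u_n+\sum_{i=1}^N\xi_iv_n^i,\quad v_n^i\in S_ix_{a_i(n)},\\ x_{n+1}=\alpha_nf_n(x_n)+\beta_nx_n+\delta_nz_n.\end{cases}\tag{7}$$

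*Suppose that, for some $\beta,\delta\in(0,1)$ and $0\le\theta^*<\beta/(1-\beta)$:*

- (D1) *either $\alpha_n\beta^{-m_n}\to0$, or $\rho>0$ and $\alpha_n\to0$;*
- (D2) *the sequence* (3) *with $\vartheta_n=\min\{\theta_n,\theta^*\}$ tends to $0$ (this holds whenever $L_n\to\infty$);*
- (D3) *$\beta_n\ge\beta$ and $\delta_n\ge\delta$;*
- (D4) *$\max\{\theta_n-\theta^*,0\}\,\|x_{b(n)}-x_{b(n)-1}\|/\alpha_n\to0$.*

*Then $\{x_n\}$ converges strongly to $p=P_\Gamma f(p)$.*

*Conversely, fix a schedule and parameters satisfying* (D1), (D3) *and $\theta_n\le\theta^*$. Then* (D2) *is necessary for this conclusion to hold for all problems and starting points.*

**Proof.** Put $d_n=x_n-x_{n-1}$ and $x_n(t)=x_{n-1}+td_n$ for $t\in T$. Then

$$x_{n+1}(t)=t\alpha_nf_n(x_n)+\beta_n(t)x_n+t\delta_nz_n,\tag{8}$$

which is a convex combination by (5). By (D4),

$$y_n=x_{b(n)}(1+\vartheta_n)+e_n,\qquad\|e_n\|=o(\alpha_n).\tag{9}$$

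So the extrapolated points can be estimated in the same way as the iterates.

**Step 1. Boundedness.** Choose $R\ge\max_{t\in T}\|x_1(t)-p\|$ with

$$(1-\mu)R\ge\sup_n\big(\|f_n(p)-p\|+\|e_n\|/\alpha_n\big).$$

Suppose that $\|x_k(t)-p\|\le R$ for $1\le k\le n$ and $t\in T$. By (2), (9) and Lemma 2, $\|z_n-p\|\le R+\|e_n\|$. Hence (8) gives

$$\|x_{n+1}(t)-p\|\le t\alpha_n\big(\mu R+\|f_n(p)-p\|\big)+(1-t\alpha_n)R+t\|e_n\|\le R.$$

Thus the sequences $x_n,y_n,u_n,v_n^i,z_n$ and $f_n(x_n)$ are bounded.

**Step 2. An energy inequality.** Put $\phi_n(t)=\|x_n(t)-p\|^2$. All terms $o(\alpha_n)$ below are uniform in $t\in T$. By Lemmas 1 and 2, (2) and (9),

$$\|z_n-p\|^2\le[\phi]_n-E_n+o(\alpha_n),\tag{10}$$

where

$$E_n=\xi_0\kappa\big(\|u_n-y_n\|^2+r(y_n)^2\big)+\sum_{i=1}^N\xi_i\big(\rho\|v_n^i-x_{a_i(n)}\|^2+\xi_0\|v_n^i-u_n\|^2\big).$$

By (8), $x_{n+1}(t)-p$ is the sum of $t\alpha_n(f_n(p)-p)$ and a convex combination of $f_n(x_n)-f_n(p)$, $x_n-p$ and $z_n-p$. Lemma 1 therefore gives

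$$\begin{aligned}\phi_{n+1}(t)\le{}&t\alpha_n\mu^2\phi_n(1)+\beta_n(t)\phi_n(1)+t\delta_n\|z_n-p\|^2\\&-\beta_n(t)t\delta_n\|z_n-x_n\|^2+2t\alpha_n\langle f_n(p)-p,x_{n+1}(t)-p\rangle.\end{aligned}\tag{11}$$

Since

$$d_{n+1}=\alpha_n(f_n(x_n)-x_n)+\delta_n(z_n-x_n)\tag{12}$$

and $\beta_n(t)t\delta_n\ge\eta\delta_n^2$, we have

$$\beta_n(t)t\delta_n\|z_n-x_n\|^2\ge\tfrac\eta2\|d_{n+1}\|^2-o(\alpha_n).\tag{13}$$

Define

$$Q_n=\sum_{k=1}^n\beta^{n-k}\|d_k\|^2,\qquad c(t)=\tfrac\eta4\big(1-t(1-\beta)\big),\qquad V_n(t)=\phi_n(t)+c(t)Q_n.$$

Then $\eta^2/4\le c(t)\le\eta/4$ and $\beta c(t)=c(1)\big(1-t(1-\beta)\big)\le c(1)\beta_n(t)$. As $Q_{n+1}=\beta Q_n+\|d_{n+1}\|^2$, it follows that

$$c(t)Q_{n+1}\le\beta_n(t)c(1)Q_n+\tfrac\eta4\|d_{n+1}\|^2,\qquad[\phi]_n\le[V]_n-\tfrac{\eta^2}4[Q]_n,\tag{14}$$

where $[Q]_n=\xi_0Q_{b(n)}+\sum_i\xi_iQ_{a_i(n)}$. Combining (10), (11), (13), (14) and $f_n(p)\to f(p)$, we obtain

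$$\begin{aligned}V_{n+1}(t)\le{}&\beta_n(t)V_n(1)+t\delta_n[V]_n+t\alpha_n\mu^2\phi_n(1)\\&+2t\alpha_n\langle f(p)-p,x_{n+1}(t)-p\rangle-W_n+o(\alpha_n),\end{aligned}\tag{15}$$

where

$$W_n=\tfrac\eta4\|d_{n+1}\|^2+\delta E_n+\tfrac{\delta\eta^2}4[Q]_n\ge0.$$

**Step 3. The viscosity term.** Let $\varepsilon>0$. We claim that, for all large $n$ and all $t\in T$,

$$2t\alpha_n\langle f(p)-p,x_{n+1}(t)-p\rangle-W_n\le t\alpha_n\varepsilon.\tag{16}$$

Otherwise there are infinitely many $n$, with corresponding $t_n\in T$, along which

$$W_n=O(\alpha_n),\qquad\langle f(p)-p,x_{n+1}(t_n)-p\rangle>\varepsilon/2.\tag{17}$$

All limits in this step are taken along these indices.

Since $W_n\to0$, the quantities $d_{n+1}$, $u_n-y_n$, $v_n^i-u_n$ and $r(y_n)$ tend to zero. By (12) and (D3), $z_n-x_n\to0$. Also $\|d_{b(n)}\|^2\le Q_{b(n)}\to0$, so $y_n-x_{b(n)}\to0$ by (9). Thus the distance between any two of

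$$x_{n+1}(t_n),\quad x_n,\quad z_n,\quad u_n,\quad v_n^i,\quad y_n,\quad x_{b(n)}$$

tends to zero.

Next we show that $v_n^i-x_{a_i(n)}\to0$. If $\rho>0$, this follows from $E_n\to0$. Otherwise, put $k=\max\{a_i(n),b(n)\}$ and $l=|a_i(n)-b(n)|$. By the Cauchy–Schwarz inequality, (17) and (D1),

$$\|x_{a_i(n)}-x_{b(n)}\|^2\le\Big(\sum_{j=0}^{l-1}\|d_{k-j}\|\Big)^2\le Q_k\sum_{j=0}^{l-1}\beta^{-j}=O(\alpha_n\beta^{-m_n})\to0,$$

which again gives the assertion.

Pass to a further subsequence with $x_n\rightharpoonup x^*$. Then $y_n\rightharpoonup x^*$ and $r(y_n)\to0$, so $x^*\in\Omega$. Also $x_{a_i(n)}\rightharpoonup x^*$ and $d(x_{a_i(n)},S_ix_{a_i(n)})\to0$, so $x^*\in F(S_i)$ for each $i$. Hence $x^*\in\Gamma$ and $\langle f(p)-p,x^*-p\rangle\le0$. This contradicts (17) and proves (16).

**Step 4. Convergence.** Let $\Lambda=\limsup\|x_n-p\|^2$. By (15) and (16), Lemma 3 applies with $M=\mu^2\Lambda+2\varepsilon$. Therefore

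$$\Lambda\le\limsup_n V_n(1)\le\mu^2\Lambda+2\varepsilon.$$

Since $\varepsilon$ is arbitrary and $\mu<1$, we get $\Lambda=0$.

For the converse, take $H_1=H_2=\mathbb R$, $A=S_i=I$, $B_1=B_2=0$, $f_n=0$ and $x_0=x_1=1$. Then $p=0$ and $x_n=\pi_n$. □

**Remark 1.** For $N=1$ and $a_1(n)=b(n)=n$, scheme (7) is (1). In this case $m_n=0$ and $L_{n+1}=\sum_{k\le n}\alpha_k$, so (C1)–(C4) imply (D1)–(D4). Moreover, (C4) can be deleted whenever $\sup\theta_n<\beta/(1-\beta)$, with no monotonicity of $\{\theta_n\}$. For example, $\beta=3/4$ allows every sequence in $[0,2.9]$.

Thus Theorem 1 contains Theorem 1 of [6], provided that $Sq=\{q\}$ on $\Gamma$. This condition is not stated in [6], but it is used in inequality (17) there, and the theorem fails without it. Take $H_1=H_2=\mathbb R$, $A=I$, $B_1=B_2=0$, $Sx=[0,1]$, $f_n=0$, $\theta_n=0$ and $v_n=1$. Then

$$1-x_{n+1}=(1-\alpha_n-\xi\delta_n)(1-x_n)+\alpha_n,$$

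so $x_n\to1$, whereas $p=0$.

**Remark 2.** With delays, (C2) does not imply (D2). Take $\theta_n=0$, $\beta_n=\beta$, $\alpha_n=(1-\beta)/(2n)$, and $a_i(n)=b(n)=2^k$ for $2^k\le n<2^{k+1}$. Induction within each block gives $\pi_{2^{k+1}}\ge(1-2^{-k-1})\pi_{2^k}$, so $\pi_n\not\to0$.

The remedy is to let $\alpha_n$ depend on the number of completed rounds of information. Define

$$g_1=0,\qquad g_{n+1}=1+\min_{k\in\mathcal I_n}g_k,\qquad\alpha_n=\frac{1-\beta}{2g_{n+1}},\qquad\beta_n=\beta,\qquad\delta_n=1-\beta-\alpha_n.\tag{18}$$

This rule uses only indices that have already been observed.

**Corollary 1.** *Assume* (A1)–(A3). *Let $\beta\in(0,1)$ and $\sup\theta_n<\beta/(1-\beta)$, and take any schedule with $\min\mathcal I_n\to\infty$. Use the parameters* (18) *in* (7).

1. *If $\{m_n\}$ is bounded or $\rho>0$, then $x_n\to p$.*
2. *If each $v_n^i$ is replaced by $\frac12(v_n^i+x_{a_i(n)})$, then $x_n\to p$ with no further condition.*

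**Proof.** The recursion gives $\liminf g_n\ge1+\liminf g_n$. Hence $g_n\to\infty$ and $\alpha_n\to0$. By induction from (4),

$$L_n\ge\frac{1-\beta}2\sum_{j=1}^{g_n}\frac1j\to\infty.$$

Also $\delta_n\ge(1-\beta)/2$. Part 1 now follows from Theorem 1.

For part 2, the mappings $\frac12(I+S_i)$ have the same fixed points as the $S_i$ and are demiclosed at the origin. By Lemma 1, they satisfy (2) with $\rho=1$. Apply part 1 to them. □

It remains to treat the unmodified scheme (7) when $\rho=0$ and the mismatch is unbounded. Fix $\beta\in(0,1)$, the weights $\xi_i$, and $\bar\omega>0$. Let $\{D_n\}$ and $\{\ell_n\}$ be nondecreasing sequences of positive integers such that

$$\ell_n\to\infty,\qquad K:=\sup_n\frac{D_{2n}}{D_n}<\infty,\qquad4\ell_n\le D_n\le\frac n2\ \text{ for large }n.\tag{19}$$

Call a schedule *admissible* if, for large $n$, its delay is at most $D_n$ and its mismatch is at most $\ell_n$.

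Call a null sequence $\{\alpha_n\}\subset(0,1-\beta)$ *reliable* if every sequence generated by (7), with $\beta_n=\beta$ and $\delta_n=1-\beta-\alpha_n$, converges strongly to $p$. This is required for all problems satisfying (A1)–(A3), all admissible schedules, and all $\theta_n\ge0$ with $\sup\theta_n<\bar\omega$.

**Theorem 2.** *Under* (19), *a reliable sequence exists if and only if*

$$\bar\omega\le\frac\beta{1-\beta}\qquad\text{and}\qquad\sum_{n=1}^\infty\frac{\beta^{\ell_n}}{D_n}=\infty.\tag{20}$$

**Proof.** Suppose that (20) holds. Put

$$s_n=1+\sum_{k=1}^n\frac{\beta^{\ell_k}}{D_k},\qquad\alpha_n=\frac{(1-\beta)\beta^{\ell_n}}{s_n}.$$

Then $\{\alpha_n\}$ decreases to $0$, and (D1), (D3) and (D4) hold with $\theta^*=\sup\theta_n$. Since $s_n\to\infty$, the Abel–Dini theorem gives $\sum(s_n-s_{n-1})/s_n=\infty$, that is, $\sum\alpha_n/D_n=\infty$. Hence

$$G_n:=\alpha_n+\frac1{2K}\sum_{j=1}^{n-1}\frac{\alpha_j}{D_j}\to\infty.$$

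For large $n$ and $k\in\mathcal I_n$, we have $k\ge n-D_n\ge n/2$, so $n-k+1\le2D_n\le2KD_k$. Therefore

$$G_{n+1}-G_k\le\alpha_{n+1}-\alpha_k+\frac{(n-k+1)\alpha_k}{2KD_k}\le\alpha_n.$$

By (4) and induction, $L_n-G_n$ is bounded below. So $L_n\to\infty$, and Theorem 1 shows that $\{\alpha_n\}$ is reliable.

Now suppose that (20) fails. Let $\{\alpha_n\}\subset(0,1-\beta)$ be any null sequence, and put $\delta=\inf\delta_n>0$. In both counterexamples below, $H_2=H_1$, $A=I$, $B_1=B_2=0$, $S_i=S$ and $a_i=a$. With $\xi=1-\xi_0$, we then have

$$z_n=\xi Sx_{a(n)}+(1-\xi)y_n.$$

The $f_n$ will be constant mappings, all equal from some index on. Since $\alpha_n>0$, the earlier constants can be chosen to give the iterates up to that index any prescribed values.

**Case 1. The series in (20) converges.** Choose $n_0$ so that the inequalities in (19) hold from $n_0$ on. Define

$$j_k=\ell_{n_k},\qquad n_{k+1}=n_k+\lfloor D_{n_k}/2\rfloor,\qquad n'_{k+1}=n_{k+1}-j_k.$$

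Both blocks $[n_k,n'_{k+1})$ and $[n'_{k+1},n_{k+1})$ have length at least $j_k$. Use no delay before $n_1$, and for $k\ge1$ put

$$(a(n),b(n))=\begin{cases}(n_k,n'_k),&n_k\le n<n'_{k+1},\\(n'_k,n_k),&n'_{k+1}\le n<n_{k+1}.\end{cases}$$

On these blocks the mismatch is $j_{k-1}\le\ell_n$, and the delay is at most $D_{n_k}/2+j_{k-1}\le D_n$. So the schedule is admissible.

For $n_k\le n<n_{k+1}$, we have $n\le2n_k$, hence $D_n\le3K(n_{k+1}-n_k)$. Also $\ell_n\le j_{k+1}$. It follows that

$$\beta^{j_{k+1}}\le3K\sum_{n=n_k}^{n_{k+1}-1}\frac{\beta^{\ell_n}}{D_n}.$$

We can therefore choose $k_0\ge1$ with $\sum_{k\ge k_0}\beta^{j_k}<\delta\xi/4$.

Let $H_1=\mathbb R^2$ and $\theta_n=0$. For $x=(s,t)$, put $h(x)=(s+|t|)/2$ and

$$Sx=\begin{cases}h(x)\,(1,-1),&t\ge0,\\h(x)\,(1,1),&t<0.\end{cases}$$

Then $\|Sx\|\le\|x\|$ and

$$\|x-Sx\|^2=\tfrac14(s-|t|)^2+\tfrac14(s+3|t|)^2\ge\tfrac14\|x\|^2.$$

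Thus (A2) holds with $\Gamma=\{0\}$. Prescribe $x_{n'_{k_0}}=(1,1)$ and $x_{n_{k_0}}=(1,-1)$, and let $f_n\equiv w:=(2,0)$ for $n\ge n_{k_0}$. The triangle $\Delta=\{(s,t):|t|\le s\le2\}$ contains these three points and is invariant under $S$. So $x_n\in\Delta$ for $n\ge n_{k_0}$.

Put $h_k=1-\sum_{i=k_0}^{k-1}\beta^{j_i}\ge1/2$. We claim that, for $k\ge k_0$, the second coordinate of $x_{n'_k}$ is positive, that of $x_{n_k}$ is negative, and $h\ge h_k$ at both points. This is true for $k=k_0$. Assume it for $k$.

Let $\sigma=1$ on $[n_k,n'_{k+1})$ and $\sigma=-1$ on $[n'_{k+1},n_{k+1})$. On each of these blocks, $z_n$ is a constant vector $z=(s_z,t_z)$, and the induction hypothesis gives

$$\sigma t_z\ge\xi h_k,\qquad(s_z+\sigma t_z)/2\ge h_k.$$

The block carries its initial point $x\in\Delta$ to a convex combination

$$x'=(s',t')=c_1x+c_2z+c_3w,\qquad c_1\le\beta^{j_k},\quad c_2\ge\delta.$$

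Hence $\sigma t'\ge\delta\xi/2-2\beta^{j_k}>0$. The linear form $(s+\sigma t)/2$ is nonnegative on $\Delta$ and equals $1$ at $w$. So

$$h(x')=(s'+\sigma t')/2\ge(1-c_1)h_k\ge h_{k+1}.$$

This proves the claim. In particular $h(x_{n_k})\ge1/2$ for all $k\ge k_0$, and $x_n\not\to0=p$.

**Case 2. $\bar\omega>\beta/(1-\beta)$.** Take $\theta_n\equiv\theta$ with $\beta/(1-\beta)<\theta<\bar\omega$. Then $q:=(1+\theta)(1-\beta)>1$. Choose $\nu\in(0,1)$ and then an integer $D\ge2$ such that

$$\chi:=\nu\big(\xi+(1-\xi)q\big)>1,\qquad1-\beta^D-\beta^D/\xi>\nu.$$

Let $H_1=\mathbb R$ and $Sx=-x$. Use no delay before $2D$, and put

$$a(n)=kD,\qquad b(n)=(k-2)D+1\qquad\big(kD\le n<(k+1)D,\ k\ge2\big).$$

The delays are bounded, so this schedule is admissible. Define

$$X_k=(-1)^{k+1}x_{kD},\qquad Y_k=(-1)^k\big((1+\theta)x_{kD+1}-\theta x_{kD}\big),\qquad Z_k=\xi X_k+(1-\xi)Y_{k-2}.$$

On the $k$th block, $z_n=(-1)^kZ_k$. If $f_n=0$ on this block, then

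$$X_{k+1}=c_kZ_k-\beta^DX_k,\qquad Y_k=q_kZ_k+(q-1)X_k,$$

where

$$c_k=\sum_{j=0}^{D-1}\beta^j\delta_{(k+1)D-1-j}\to1-\beta^D,\qquad q_k=(1+\theta)\delta_{kD}\to q.$$

Choose $k_0\ge3$ such that $c_k-\beta^D/\xi\ge\nu$ and $q_k\ge\nu q$ for $k\ge k_0$. Let $f_n=0$ for $n\ge k_0D$. Prescribe the iterates up to index $k_0D$ so that $X_{k_0}$, $Y_{k_0-1}$ and $Y_{k_0-2}$ are positive. Induction gives, for $k\ge k_0$,

$$Z_k\ge\xi X_k>0,\qquad X_{k+1}\ge\nu Z_k,\qquad Y_k\ge\nu qZ_k.$$

Therefore $Z_k\ge\chi\min\{Z_{k-1},Z_{k-2}\}$ for $k\ge k_0+2$. So $Z_k\to\infty$, and $\{x_n\}$ is unbounded.

In both cases $\{\alpha_n\}$ is not reliable. □

**Remark 3.** Let $D_n=\lceil n^d\rceil$ with $0<d<1$, and $\ell_n=\lceil c\log_{1/\beta}(n+1)\rceil$ with $c>0$. The series in (20) diverges exactly when $c+d\le1$. So polynomial delays are tolerated, but the mismatch can be at most logarithmic. The counterexample in Case 2 uses delays, and we do not claim that the inertial bound is optimal for the undelayed scheme (1).

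## 4. Applications

In both applications, (2) holds with $\rho>0$. Each operator may therefore be re-evaluated at arbitrary times, with its last output reused in between, provided that it is evaluated at a current iterate infinitely often.

### 4.1. The Variational Inequality Problem

For $1\le i\le N$, let $C_i\subset H_1$ be nonempty, closed and convex, and let $F_i:H_1\to H_1$ be monotone and $L$-Lipschitz. Put

$$\mathrm{VI}_i=\{x\in C_i:\langle F_ix,y-x\rangle\ge0\text{ for all }y\in C_i\}.$$

For $0<s<1/L$, consider the extragradient mappings of Korpelevich [22]:

$$S_ix=P_{C_i}(x-sF_i\bar x),\qquad\text{where }\bar x=P_{C_i}(x-sF_ix).$$

**Theorem 3.** *Assume* (A1), (A3) *and $\Gamma:=\Omega\cap\bigcap_i\mathrm{VI}_i\ne\emptyset$. Use* (18), *with $\sup\theta_n<\beta/(1-\beta)$. For every schedule with $\min\mathcal I_n\to\infty$, the sequence generated by* (7) *converges strongly to $p=P_\Gamma f(p)$.*

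**Proof.** For $q\in\mathrm{VI}_i$, the standard extragradient estimate is

$$\|S_ix-q\|^2\le\|x-q\|^2-(1-sL)\big(\|x-\bar x\|^2+\|\bar x-S_ix\|^2\big).$$

It gives (2) with $\rho=(1-sL)/2$.

Since $\|\bar x-S_ix\|\le sL\|x-\bar x\|$, we have $(1-sL)\|x-\bar x\|\le\|x-S_ix\|$. Suppose that $x_j\rightharpoonup x$ and $x_j-S_ix_j\to0$. Then $\bar x_j\rightharpoonup x$, and the vectors

$$s^{-1}(x_j-\bar x_j)+F_i\bar x_j-F_ix_j\in(F_i+N_{C_i})\bar x_j$$

tend to $0$, where $N_{C_i}$ is the normal cone. As $F_i+N_{C_i}$ is maximal monotone, $x\in\mathrm{VI}_i$. Every point of $\mathrm{VI}_i$ is fixed by $S_i$. Hence $F(S_i)=\mathrm{VI}_i$, and $S_i$ is demiclosed at the origin. Corollary 1 applies. □

### 4.2. Game Theory

Consider a cooperative game with players $1,\dots,N$, in which each nonempty coalition $C$ has worth $w(C)$. Put

$$K_C=\Big\{x\in\mathbb R^N:\sum_{j\in C}x^{(j)}\ge w(C)\Big\},\qquad E=\Big\{x\in\mathbb R^N:\sum_{j=1}^Nx^{(j)}=w(\{1,\dots,N\})\Big\}.$$

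The *core* is $E\cap\bigcap_CK_C$. For earlier processes that approach the core, see [23].

Suppose that player $i$ answers a proposal $x$ by projecting it onto a most distant half-space $K_C$ with $i\in C$. Ties make the answer multi-valued:

$$S_ix=\Big\{P_{K_C}x:\ i\in C,\ d(x,K_C)=\max_{C'\ni i}d(x,K_{C'})\Big\}.$$

**Theorem 4.** *Suppose that the core is nonempty, and fix a reference allocation $x^\circ$. Take $H_1=H_2=\mathbb R^N$, $A=I$, $B_1=N_E$, $B_2=0$ and $f_n\equiv x^\circ$. Use* (18), *with $\sup\theta_n<\beta/(1-\beta)$. For every schedule with $\min\mathcal I_n\to\infty$, the sequence generated by* (7) *converges to the core allocation nearest to $x^\circ$.*

**Proof.** The function $d(x,S_ix)=\max_{C\ni i}d(x,K_C)$ is continuous. Hence $S_i$ is demiclosed at the origin, $F(S_i)=\bigcap_{C\ni i}K_C$, and $\Gamma$ is the core. Firm nonexpansiveness of the projections gives (2) with $\rho=1$. Corollary 1 applies. □
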